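# Approximate Inference with Random Pivots: an Exact Convex Hölder Bound for Log-Concave Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The Variational Hölder (VH) bound is a convex upper bound on a log-partition function, but its gap can be proportional to the dimension $n$ even after optimization. We show that making its pivot function random removes this obstacle. For a Gaussian factor times any nonnegative factor, every random pivot gives an upper bound that is convex in the pivot. When the non-Gaussian factor is log-concave, the infimum is exact. Our main result determines how large the pivot family must be in that case. Let $\kappa$ bound the ratio of prior to posterior variance in every direction. For $k\ge\max(2,8\log(k\kappa))$, polynomial pivots of degree $k$ leave a gap of $O(n\log(2\kappa)\log(k\kappa)/k)$, with no assumption of smoothness, sparsity or weak dependence. Conversely, every linear pivot family with at most $c_kn^k$ parameters leaves a gap of order $n/k$ on some instance with $\kappa=3$. For truncated Gaussians with bounded condition number and a linear term of norm $O(\sqrt n)$, a semidefinite program of polynomial size reaches gap $\varepsilon n$ for each fixed $\varepsilon$.

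## 1 Introduction

Model comparison and maximum likelihood estimation both require integrals that cannot be computed in closed form. Variational Bayes (VB) bounds such an integral from below, and the bound becomes exact as the approximating family grows. A lower bound alone, however, does not reveal its own error. For that one needs an upper bound, preferably one that is convex in its parameters and can also be made exact.

Convex upper bounds for discrete models include the tree-reweighted bound (Wainwright et al., 2005), the Hölder bounds of Liu and Ihler (2011), and bounds based on randomly perturbed maximization (Hazan and Jaakkola, 2012). Convex hierarchies give a small error per variable for dense or low threshold rank Ising models (Risteski, 2016). For continuous models, Bouchard and Lakshminarayanan (2015) introduced the VH bound, which separates two factors by a *pivot function*. They showed that a small gap implies an accurate posterior approximation, but gave no way of making the gap small. Other continuous upper bounds require an exponential moment of the log importance weight (Dieng et al., 2017) or an exact posterior sample (Grosse et al., 2015). Deterministic guarantees are available for weakly interacting sparse integrands (Gamarnik and Smedira, 2024; Barvinok, 2026), and semidefinite hierarchies for volumes converge in each fixed dimension (Henrion et al., 2009).

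In this work, we keep the Gaussian pivots of the VH bound and make their linear coefficient random. The resulting bound is exact for log-concave models (Theorem 1). Our main results are Theorems 2 and 3. For fixed $\kappa\ge3$, small $\varepsilon$ and large $n$, they show that the smallest linear pivot family guaranteeing gap $\varepsilon n$ has dimension between
$$n^{c/\varepsilon}\qquad\text{and}\qquad n^{C_\kappa\log(1/\varepsilon)/\varepsilon}.$$
We know of no earlier convex upper bound with polynomially many parameters and an arbitrarily small error per dimension over this class.

Theorem 1 rests on two classical tools. One is the control representation of Gaussian integrals (Föllmer, 1985; Boué and Dupuis, 1998; Lehec, 2013). The other is duality for convex stochastic control (Bismut, 1973; Brown and Smith, 2014). Related inequalities are due to Vitale (1996) and Gentil (2008). The work in this paper lies in bounding the complexity of the dual variable, independently of the dimension and in the presence of hard constraints.

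## 2 Variational Hölder bound with random pivots

**Notations.** Let $\gamma_1:\mathbb R^n\to[0,\infty)$ be measurable and let $\gamma_2(t)=e^{-\frac12t^TAt+b^Tt}$ with $A\succ0$. We assume that
$$I^*=\int\gamma_1(t)\gamma_2(t)\,dt$$
is positive and finite, and write $p^*=\gamma_1\gamma_2/I^*$.

Fix a symmetric matrix $D$ with $0\preceq D\prec A$, and put $\Gamma=(A-D)^{-1}$. For the pivot $\Psi_\lambda(t)=e^{-\frac12t^TDt+\lambda^Tt}$, define
$$\phi(\lambda)=\log\sup_t\gamma_1(t)\Psi_\lambda(t),$$
$$\psi(\lambda)=\log\|\gamma_2/\Psi_\lambda\|_1=\tfrac12\log\det(2\pi\Gamma)+\tfrac12(b-\lambda)^T\Gamma(b-\lambda).$$
The VH bound with exponents $(\infty,1)$ reads $\log I^*\le\phi(\lambda)+\psi(\lambda)$.

Let $(B_s)_{0\le s\le1}$ be a standard Brownian motion in $\mathbb R^n$, with filtration $(\mathcal F_s)$. A *random pivot* is a square-integrable, $\mathcal F_1$-measurable vector $\lambda$. We write $\lambda_s=\mathbb E[\lambda\mid\mathcal F_s]$. For a random vector, $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. The letters $c,C$ denote positive absolute constants.

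**Upper bound to the partition function.** Define
$$\mathcal U(\lambda)=\mathbb E\,\phi(\lambda)+\int_0^1\mathbb E\,\psi(\lambda_s)\,ds-\mathbb E\big[\lambda^T\Gamma^{1/2}B_1\big].\tag{1}$$
For constant $\lambda$ this is the VH bound. Randomness increases the first two terms, but the last term can more than compensate.

**Theorem 1.** *The functional $\mathcal U$ is convex, and $\log I^*\le\mathcal U(\lambda)$ for every random pivot. If $\gamma_1\Psi_0$ is log-concave, then $\inf_\lambda\mathcal U(\lambda)=\log I^*$.*

*Proof.* Convexity follows from that of $\phi$ and $\psi$. We now introduce coordinates that are used in all later proofs:
$$t=\Gamma b+\Gamma^{1/2}y,\qquad e^{-V(y)}=\gamma_1(t)\Psi_0(t),\qquad \ell=\Gamma^{1/2}\lambda.$$
Let $V^*$ be the Legendre transform of $V$, and let $Z(V)=\mathbb Ee^{-V(B_1)}$. Then $\log I^*=\psi(0)+\log Z(V)$ and $\mathcal U(\lambda)=\psi(0)+F_V(\ell)$, where
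$$F_V(\ell)=\mathbb E\big[V^*(\ell)-\ell\cdot B_1\big]+\frac12\int_0^1\mathbb E|\ell_s|^2ds.$$

Suppose first that $V$ is convex with a Lipschitz gradient. For an adapted square-integrable drift $u$, put
$$Y=B_1+\int_0^1u_s\,ds,\qquad J_V(u)=-\mathbb EV(Y)-\frac12\int_0^1\mathbb E|u_s|^2ds.$$
Since $\mathbb E[\ell\cdot u_s]=\mathbb E[\ell_s\cdot u_s]$, we have
$$F_V(\ell)-J_V(u)=\mathbb E\big[V(Y)+V^*(\ell)-\ell\cdot Y\big]+\frac12\int_0^1\mathbb E|u_s+\ell_s|^2ds.\tag{2}$$
Both terms are nonnegative. Lemma 1 of the appendix provides a pair $(u,\ell)$ for which both vanish and $J_V(u)=\log Z(V)$. Hence $\min F_V=\log Z(V)$.

For general $V$, the inequality is trivial if $V^*\equiv\infty$, and this case cannot occur for convex $V$. Otherwise let
$$V_\delta(y)=\min_z\Big\{V^{**}(z)+\frac{|y-z|^2}{2\delta}\Big\}.$$
This function is convex with a Lipschitz gradient. Moreover $V_\delta\uparrow V^{**}\le V$ as $\delta\downarrow0$, and
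$$F_{V_\delta}(\ell)=F_V(\ell)+\tfrac\delta2\|\ell\|_2^2.\tag{3}$$
Take the infimum over $\ell$ and $\delta$. Dominated convergence gives $\inf F_V=\log Z(V^{**})\ge\log Z(V)$. If $V$ is convex, then $V^{**}=V$ almost everywhere. $\square$

## 3 Theoretical Guarantees

Theorem 1 optimizes over an infinite-dimensional space. In this section we determine how many parameters are needed. The proofs are in the appendix.

Given $\rho\in(0,\frac12]$ and $N\ge1$, define
$$s_j=1-(1-\rho)^j,\qquad G_j=\frac{B_{s_j}-B_{s_{j-1}}}{\sqrt{s_j-s_{j-1}}},\qquad j=1,\dots,N.\tag{4}$$
The $G_j$ are independent standard Gaussian vectors. A *polynomial pivot of degree $k$* is one whose coordinates are polynomials of degree at most $k$ in $G=(G_1,\dots,G_N)$.

**Theorem 2.** *Let $\gamma_1$ be log-concave, and let $\kappa\ge1$ satisfy*
$$\operatorname{Cov}(p^*)\succeq A^{-1}/\kappa,\qquad A/(2\kappa)\preceq D\preceq A/2.$$
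*Let $k\ge\max(2,8\log(k\kappa))$ be an integer, and use (4) with $N=k$ and $\rho=4\log(k\kappa)/k$. Then some polynomial pivot of degree $k$ satisfies*
$$\mathcal U(\lambda)-\log I^*\le\frac{Cn\log(2\kappa)\log(k\kappa)}{k}.$$

The choice $D=A/2$ is always allowed. The family has $n\binom{kn+k}{k}=O_k(n^{k+1})$ parameters and depends on $\gamma_1$ only through $\kappa$. The factor $\gamma_1$ may be the indicator of a convex set.

No other linear family does substantially better.

**Theorem 3.** *Let $A=I$, $b=0$, $0\preceq D\prec I$ and $k\ge1$. Let $\mathcal P$ be any linear space of random pivots with*
$$\dim\mathcal P\le\frac{n^k}{200\,(2k+4)^{k+2}}.$$
*Then there is a smooth log-concave $\gamma_1$ with $\operatorname{Cov}(p^*)\succeq I/3$ such that*
$$\mathcal U(\lambda)-\log I^*\ge\frac{n}{4000\,k}\qquad\text{for all }\lambda\in\mathcal P.$$

As with the VH bound, a small gap also certifies an approximation to the target distribution. This does not require log-concavity.

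**Proposition 1.** *Let $\hat p$ be the law of $\Gamma b+\Gamma^{1/2}B_1-\Gamma\int_0^1\lambda_s\,ds$. Let $W_2$ be the Wasserstein distance for the norm $|\Gamma^{-1/2}t|$. Then*
$$W_2^2(\hat p,p^*)\le4\big(\mathcal U(\lambda)-\log I^*\big).$$

## 4 Random-Pivot Variational Inference

Expand a polynomial pivot as $\lambda=\sum_\alpha c_\alpha h_\alpha(G)$, where the $h_\alpha$ are the orthonormal Hermite polynomials and $c_\alpha\in\mathbb R^n$. Suppose that $G_j$ is the last block appearing in $h_\alpha$, and that it appears with degree $r\ge1$. Then $\|\mathbb E[h_\alpha\mid\mathcal F_s]\|_2^2$ equals $0$ before $s_{j-1}$, equals $1$ after $s_j$, and equals $\big((s-s_{j-1})/(s_j-s_{j-1})\big)^r$ in between. These conditional expectations remain orthogonal for distinct $\alpha$. With
$$w_\alpha=1-s_j+\frac{s_j-s_{j-1}}{r+1},$$
the bound therefore becomes
$$\mathcal U=\mathbb E\,\phi(\lambda)+\psi(c_0)+\frac12\sum_{\alpha\ne0}w_\alpha c_\alpha^T\Gamma c_\alpha-\sum_j\sqrt{s_j-s_{j-1}}\;\operatorname{tr}(\Gamma^{1/2}C_j),\tag{5}$$
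where $C_j=\mathbb E[\lambda G_j^T]$ collects the coefficients of degree one.

All terms but the first are explicit. The first is an ordinary expectation over Gaussian noise. One maximization of $\gamma_1\Psi_\lambda$ gives unbiased estimates of it and of its gradient, and no posterior sample is needed. If $\gamma_1$ is log-concave and $D\succ0$, this maximization is a convex problem, and
$$0\le\phi(\lambda)-\phi(c_0)-\nabla\phi(c_0)^T(\lambda-c_0)\le\tfrac12(\lambda-c_0)^TD^{-1}(\lambda-c_0).$$
The variance of the estimate is thus bounded by a computable polynomial moment, so Chebyshev's inequality gives a confidence bound.

If $\log\gamma_1$ is linear in a vector of model parameters, then (5) is jointly convex in those parameters and in the $c_\alpha$. Maximizing the resulting lower bound on the likelihood is then a single convex problem.

## 5 Application: Gaussian Integration

### 5.1 Problem definition

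We now take $\gamma_1(t)=\prod_if_i(t_i)$. For diagonal $D$, the function $\phi$ is a sum of $n$ univariate suprema. If $I\preceq A\preceq\kappa I$, the diagonal choice $D=I/2$ meets the condition on $D$ in Theorem 2. The *truncated Gaussian* is the case $f_i(x)=\mathbb I_{\{x\ge0\}}$.

### 5.2 Deterministic pivots leave a linear gap

**Proposition 2.** *Consider the truncated Gaussian with $b=0$ and with $A$ made of $n/2$ diagonal blocks $\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$. For all conjugate exponents $\alpha_1,\alpha_2$ and all diagonal Gaussian pivots $\Psi$, the VH bound $\bar I=\|\gamma_1\Psi\|_{\alpha_1}\|\gamma_2/\Psi\|_{\alpha_2}$ satisfies $\log(\bar I/I^*)\ge cn$.*

*Proof.* Assume $\bar I<\infty$. Let $p_1\propto(\gamma_1\Psi)^{\alpha_1}$ and $p_2\propto(\gamma_2/\Psi)^{\alpha_2}$. Then $I^*p^*=\bar I\,p_1^{1/\alpha_1}p_2^{1/\alpha_2}$, so
$$\log(\bar I/I^*)=\tfrac1{\alpha_1}\mathrm{KL}(p^*\|p_1)+\tfrac1{\alpha_2}\mathrm{KL}(p^*\|p_2).$$
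If an exponent is infinite, the same holds with "$\ge$" and the corresponding term omitted.

As $p_1$ is a product, the first divergence is at least $n/2$ times the mutual information within one block. As $p_2$ is Gaussian, the second is at least $n/2$ times the divergence of one block from its moment-matched Gaussian. Both constants are positive. $\square$

### 5.3 A semidefinite program

For the truncated Gaussian, sampling can be avoided altogether. With $D=0$ we have $\phi(\lambda)=0$ whenever $\lambda\le0$ coordinatewise. Require each $-\lambda_i$ to be a sum of squares of polynomials. Then (5) is an explicit convex quadratic function of positive semidefinite Gram matrices. Its minimization is a semidefinite program, and every feasible point certifies an upper bound on $I^*$.

**Theorem 4.** *Consider a truncated Gaussian with $I\preceq A\preceq\kappa I$ and $|b|^2\le\kappa n$, and let $0<\varepsilon<1$. There are a grid (4) and a degree $k$, depending only on $\kappa$ and $\varepsilon$ and satisfying $N,k\le(2\kappa/\varepsilon)^C$, for which the value of this program lies in*
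$$[\log I^*,\ \log I^*+\varepsilon n].$$

For fixed $\kappa$ and $\varepsilon$, the program has size polynomial in $n$.

## 6 Comparison with Variational Bayes

Take $D=0$. An adapted drift $u$ defines a sample $T=\Gamma b+\Gamma^{1/2}(B_1+\int_0^1u_s\,ds)$ and a VB lower bound
$$\mathcal L(u)=\psi(0)+\mathbb E\log\gamma_1(T)-\frac12\int_0^1\mathbb E|u_s|^2ds.$$
This is the objective of diffusion samplers such as that of Zhang and Chen (2022). Its error $\Delta=\log I^*-\mathcal L(u)$ bounds $\mathrm{KL}(\operatorname{law}(T)\|p^*)$, but is normally unknown. The sampler itself supplies a pivot that measures $\Delta$ up to a factor independent of $n$.

**Proposition 3.** *Suppose $0\preceq-\nabla^2\log\gamma_1\preceq LA$, and let $\lambda=-\nabla\log\gamma_1(T)$. Then*
$$\Delta\le\mathcal U(\lambda)-\mathcal L(u)=\frac12\int_0^1\mathbb E|u_s+\Gamma^{1/2}\lambda_s|^2ds\le(1+L)\Delta.$$

*Proof.* The first inequality is Theorem 1. The equality is (2), whose first term vanishes because $\ell=\nabla V(Y)$.

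On the Hilbert space of adapted drifts, $-J_V$ has gradient $(u_s+\ell_s)_s$, and this gradient is $(1+L)$-Lipschitz. A gradient step therefore increases $J_V$ by at least
$$\frac1{2(1+L)}\int_0^1\mathbb E|u_s+\ell_s|^2ds.$$
The increase cannot exceed $\Delta$. $\square$

Two runs of the sampler estimate the middle quantity without bias. Draw $s$ uniformly, and repeat the run after time $s$ with fresh noise to obtain $\lambda'$. The estimate is $\frac12(u_s+\Gamma^{1/2}\lambda)\cdot(u_s+\Gamma^{1/2}\lambda')$. The same residual underlies adjoint matching (Domingo-Enrich et al., 2025), where it is used for training.

## 7 Generalization for many factors

Let $\gamma_1=\prod_{j=1}^Kf_j$ and $D=0$. Put $\phi_j(\lambda)=\log\sup_tf_j(t)e^{\lambda^Tt}$.

**Theorem 5.** *In (1), set $\lambda=\sum_j\lambda^{(j)}$ and replace $\phi(\lambda)$ by $\sum_j\phi_j(\lambda^{(j)})$. The result is an upper bound on $\log I^*$ that is jointly convex in the random pivots $\lambda^{(j)}$. If every $f_j$ is log-concave, its infimum equals $\log I^*$.*

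*Proof.* Validity follows from $\phi(\sum_j\lambda^{(j)})\le\sum_j\phi_j(\lambda^{(j)})$, and convexity from that of the $\phi_j$.

For exactness, write $V=\sum_jV_j$ and apply Lemma 1 to $\tilde V=\sum_j(V_j)_\delta$. Take $\ell^{(j)}=\nabla(V_j)_\delta(X_1)$. Then
$$\sum_jV_j^*(\ell^{(j)})\le\sum_j\big[\ell^{(j)}\cdot X_1-(V_j)_\delta(X_1)\big]=\tilde V^*\Big(\sum_j\ell^{(j)}\Big).$$
The bound is thus at most $\psi(0)+\log Z(\tilde V)$, which tends to $\log I^*$ as $\delta\downarrow0$. $\square$

In a generalized linear model, $f_j$ depends on a single projection $a_j^Tt$. Then $\lambda^{(j)}$ is a multiple of $a_j$, and all the suprema are univariate.

## 8 Discussion

Random pivots turn the VH bound into an exact convex counterpart of VB for log-concave models. Among linear pivot families, polynomials are optimal up to a logarithmic factor in the gap.

These results have several limits. Without log-concavity the bound stays valid, but its infimum sees only the log-concave envelope of $\gamma_1\Psi_0$. Theorems 2 and 4 control the error per dimension, and do not give a polynomial-time approximation of $I^*$ within a constant factor. Theorem 3 concerns linear families chosen before $\gamma_1$ is known, so it does not restrict model-dependent pivots such as the one in Proposition 3. We do not know whether the factor $\log k$ in Theorem 2 is necessary, and we have not tested the method numerically.

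## Appendix

### Pre-requisites

Let $\mu_V$ be the probability measure with density proportional to $e^{-V(y)-|y|^2/2}$. For convex $V$ we use the following standard facts.

- *Brascamp–Lieb:* $\operatorname{Cov}(\mu_V)\preceq I$.
- *Cramér–Rao:* if $\nabla V$ is $L$-Lipschitz, then $\operatorname{Cov}(\mu_V)\succeq I/(1+L)$.
- *Talagrand's inequality:* $W_2^2(\nu,\mu_V)\le2\,\mathrm{KL}(\nu\|\mu_V)$ for every $\nu$.
- *Caffarelli (2000):* $\mu_V$ is the image of the standard Gaussian under a Lipschitz gradient map $M$ with $0\preceq\nabla M\preceq I$.

The operator $P_r$ multiplies the Hermite component of degree $j$ by $r^j$. For $0\le r\le1$ it is the average $P_rg(x)=\mathbb Eg(rx+\sqrt{1-r^2}\,\xi)$ over a standard Gaussian $\xi$. By Jensen's inequality, it cannot increase the Gaussian expectation of a convex function of $g$.

In Lemmas 1–3, $V$ is convex with an $L$-Lipschitz gradient. None of their bounds depends on $L$. The first is standard (Föllmer, 1985; Lehec, 2013).

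**Lemma 1.** *There is an adapted process $X$ with $X_1\sim\mu_V$ such that $\ell^*=\nabla V(X_1)$ satisfies*
$$X_s=B_s-\int_0^s\ell^*_r\,dr,\qquad d\ell^*_s=H_s\,dB_s,\qquad 0\preceq H_s\preceq\frac{I}{1-s},$$
$$\log Z(V)=-\mathbb EV(X_1)-\frac12\int_0^1\mathbb E|\ell^*_s|^2ds.$$

*Proof.* Let $U_s(x)=-\log\mathbb Ee^{-V(x+B_{1-s})}$ and $h=1-s$. Then $\nabla^2U_s(x)=I/h-\Sigma/h^2$, where $\Sigma$ is the covariance of the density proportional to $e^{-V(y)-|y-x|^2/2h}$. After rescaling, the first two facts give
$$0\preceq\nabla^2U_s\preceq\frac{L}{1+Lh}\,I.$$
Hence $dX_s=-\nabla U_s(X_s)\,ds+dB_s$, with $X_0=0$, has a strong solution. It is the Doob transform of Brownian motion by $e^{-V}$, so $X_1\sim\mu_V$.

The function $U$ solves $\partial_sU+\frac12\Delta U=\frac12|\nabla U|^2$. Itô's formula then gives $d\nabla U_s(X_s)=\nabla^2U_s(X_s)\,dB_s$. Thus $\ell_s^*=\nabla U_s(X_s)$ and $H_s=\nabla^2U_s(X_s)$. It also shows that $U_s(X_s)$ has drift $-\frac12|\ell^*_s|^2$. Since $U_0(0)=-\log Z(V)$ and $U_1=V$, the last identity follows. $\square$

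Define
$$\theta(h)=\int_{1-h}^1\mathbb E\operatorname{tr}H_s\,ds=\mathbb E\big[\ell^*\cdot(B_1-B_{1-h})\big].$$
The bound $H_s\preceq I/(1-s)$ is not integrable at $s=1$. The next lemma is the key estimate, and it is what allows hard constraints. Isolating a linear part with $P_r$ is a device familiar from Pisier (1989).

**Lemma 2.** *If $\operatorname{Cov}(\mu_V)\succeq I/\kappa'$, then $\theta(h)\le11\,\kappa'nh^{1/4}$ for $0<h\le1$.*

*Proof.* Let $m$ be the mean of $\mu_V$. Let $M$ be Caffarelli's map, and let $S$ be the Gaussian mean of $\nabla M$. The Gaussian Poincaré inequality gives
$$I/\kappa'\preceq\operatorname{Cov}(\mu_V)\preceq\mathbb E(\nabla M)^2\preceq S.$$
Fix $0<a\le\frac12$ and put
$$r=a^{1/4},\qquad \xi=\frac{B_{1-a}-B_{1-2a}}{\sqrt a},\qquad Q=(P_rM)(\xi).$$
The Hermite expansion gives $Q=m+rS\xi+R$, where $\|R\|_2^2\le r^4\operatorname{tr}\operatorname{Cov}(\mu_V)\le r^4n$.

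By convexity, $\ell^*\cdot(Q-X_1)\le V(Q)-V(X_1)$. By Jensen's inequality, $\mathbb EV(Q)\le\mathbb EV(X_1)$. Integration by parts under $\mu_V$ now gives
$$\mathbb E[\ell^*\cdot(Q-m)]\le\mathbb E[\nabla V(X_1)\cdot(X_1-m)]=n-\operatorname{tr}\operatorname{Cov}(\mu_V)\le n.$$

The vector $Q-m$ is centered, $\mathcal F_{1-a}$-measurable and independent of $\mathcal F_{1-2a}$. On the left we may therefore replace $\ell^*$ by $\zeta=\ell^*_{1-a}-\ell^*_{1-2a}$. By Lemma 1, $\|\zeta\|_2^2\le n/a$ and
$$\mathbb E[\zeta\cdot S\xi]=\frac1{\sqrt a}\int_{1-2a}^{1-a}\mathbb E\operatorname{tr}(SH_s)\,ds\ge\frac{\theta(2a)-\theta(a)}{\kappa'\sqrt a}.$$
Also $|\mathbb E[\zeta\cdot R]|\le r^2n/\sqrt a=n$. Combining these bounds,
$$\theta(2a)-\theta(a)\le2\kappa'na^{1/4}.$$
Sum over $a=h/2,h/4,\dots$ $\square$

**Lemma 3.** *For the grid (4), let $h=(1-\rho)^N$ and $\ell'=\mathbb E[\ell^*\mid G]$. Then*
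$$F_V(\ell')\le\log Z(V)+\theta(h)+\rho\,\theta(1),\qquad\|\ell'-\mathbb E\ell'\|_2^2\le n/h.$$

*Proof.* We compare $F_V(\ell')$ with $F_V(\ell^*)=\log Z(V)$ term by term. Jensen's inequality gives $\mathbb EV^*(\ell')\le\mathbb EV^*(\ell^*)$. Next,
$$\mathbb E[\ell'\cdot B_1]=\mathbb E[\ell^*\cdot B_{s_N}]=\theta(1)-\theta(h).$$

For the quadratic term, independence of increments gives $\ell'_{s_j}=\mathbb E[\ell^*_{s_j}\mid G_1,\dots,G_j]$. So for $s_{j-1}\le s\le s_j$,
$$\|\ell'_s\|_2^2-\|\ell^*_s\|_2^2\le\|\ell^*_{s_j}\|_2^2-\|\ell^*_{s_{j-1}}\|_2^2\le\frac1{1-s_j}\int_{s_{j-1}}^{s_j}\mathbb E\operatorname{tr}H_r\,dr.$$
For $s\ge s_N$ the left side is nonpositive. Since $(s_j-s_{j-1})/(1-s_j)\le2\rho$, the quadratic term increases by at most $\rho\,\theta(1)$.

Finally, $\|\ell'-\mathbb E\ell'\|_2^2\le\int_0^{1-h}\mathbb E\operatorname{tr}H_s^2\,ds\le n/h$. $\square$

**Lemma 4.** *For every 1-Lipschitz function $g$ of a standard Gaussian vector, in any dimension, there is a polynomial $p$ of degree at most $k$ with $\|g-p\|_4\le Ck^{-1/4}$.*

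*Proof.* Assume $\mathbb Eg=0$. Let $\xi,\xi'$ be independent standard Gaussian vectors. Differentiating $g(\xi\cos\vartheta+\xi'\sin\vartheta)$ in $\vartheta$ gives $\|g-P_{\cos\vartheta}g\|_4\le3^{1/4}\vartheta$. Hence $\|g\|_4\le C$ and $\|g-P_rg\|_4\le C\sqrt{1-r}$.

By Epperson (1989), $P_z$ is a contraction on Gaussian $L_4$ whenever $|\arg\frac{1-z}{1+z}|\le\pi/3$. Define $z(w)$ on the unit disc by
$$\frac{1-z}{1+z}=\Big(\frac{1-w}{1+w}\Big)^{2/3}.$$
The map $w\mapsto P_{z(w)}g$ is analytic and bounded by $C$ in $L_4$. Since $z(0)=0$, its $j$th Taylor coefficient is a real polynomial of degree at most $j$.Truncate the Taylor series at order $k$, and take $w=1-k^{-3/4}$. The total error is at most
$$C\sqrt{1-z(w)}+\frac{Cw^k}{1-w}\le C'k^{-1/4}.\qquad\square$$

### Proof of Theorem 2

The assumptions give $A^{-1}\preceq\Gamma\preceq2A^{-1}$. Hence $\operatorname{Cov}(\mu_V)\succeq I/(2\kappa)$, and $V$ is $1/(2\kappa)$-strongly convex. Choose $\delta$ so small that
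$$\log Z(V_\delta)\le\log Z(V)+n/k,\qquad\operatorname{Cov}(\mu_{V_\delta})\succeq I/(3\kappa).$$
We apply Lemmas 1–3 to $V_\delta$.

Here $h=(1-\rho)^k\le(k\kappa)^{-4}$. By Lemma 2 and the bound $\operatorname{tr}H_s\le n/(1-s)$,
$$\theta(h)\le33n/k,\qquad\theta(1)\le n\log\kappa^4+\theta(\kappa^{-4})\le n(4\log\kappa+33).$$

*Smoothing.* Let $\ell''=P_{1-\rho}\ell'$, where $P_{1-\rho}$ acts on the variable $G$. Passing from $\ell'$ to $\ell''$ does not increase $\mathbb EV_\delta^*$, by Jensen's inequality. It does not increase the quadratic term, which is diagonal in the Hermite basis by Section 4. It multiplies $\mathbb E[\ell'\cdot B_1]\le\theta(1)$ by $1-\rho$. Lemma 3 and (3) therefore give
$$F_V(\ell'')-\log Z(V)\le34n/k+2\rho\,\theta(1).$$

*Truncation.* Let $\ell$ be the part of $\ell''$ of degree at most $k$. Then
$$\|\ell-\ell''\|_2^2\le(1-\rho)^{2k}\,n/h=nh.$$
Since $\nabla V^*$ is $2\kappa$-Lipschitz, the gradient of $F_V$ on $L_2$ is $3\kappa$-Lipschitz. As $F_V\ge\log Z(V)$, this implies
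$$\|\nabla F_V(\ell'')\|_2^2\le6\kappa\big(F_V(\ell'')-\log Z(V)\big).$$
Consequently
$$F_V(\ell)-\log Z(V)\le2\big(F_V(\ell'')-\log Z(V)\big)+3\kappa\|\ell-\ell''\|_2^2\le\frac{71n}k+4\rho n(4\log\kappa+33).$$
Substituting $\rho=4\log(k\kappa)/k$ finishes the proof. $\square$

### Proof of Theorem 3

We perturb a Gaussian by oscillations that are nearly orthogonal to $\mathcal P$.

*The unperturbed model.* Take $\gamma_1(t)=e^{-|t|^2/2}$, with integral $I_0$, and put $q(t)=\frac12t^T(I+D)t$. Let $X$ and $\ell^*$ be given by Lemma 1 for this model, and let $T=\Gamma^{1/2}X_1$. The equation for $X$ is linear. Hence $T$ lies in the first Wiener chaos, and $T\sim N(0,I/2)$. For every $\ell$, completing the square gives
$$\frac12\int_0^1\mathbb E|\ell_s|^2ds-\mathbb E[\ell\cdot B_1]\ge-\mathbb E[\ell\cdot X_1]-\frac12\int_0^1\mathbb E|\ell_s^*|^2ds.$$
Combine this with the last identity of Lemma 1. For any factor $\gamma_1$, with its own $\phi$, we obtain
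$$\mathcal U(\lambda)\ge\log I_0+\mathbb E\big[\phi(\lambda)-\lambda\cdot T+q(T)\big].\tag{6}$$

*The perturbation.* Let $\omega^2=200k$. For an orthonormal basis $O=(o_i)$, define
$$w(t)=\omega^{-2}\sum_i\cos(\omega\,o_i\cdot t),\qquad\gamma_1(t)=e^{-|t|^2/2+w(t)},\qquad\sigma_O=\sum_io_i\sin(\omega\,o_i\cdot T).$$
As $-I\preceq\nabla^2w\preceq I$, this $\gamma_1$ is log-concave and $\operatorname{Cov}(p^*)\succeq I/3$.

Let $\bar\sigma_O$ be the component of $\sigma_O$ in the Wiener chaoses of order greater than $k$. The variable $\omega\,o_i\cdot T$ has variance $v=100k$. Its sine has squared mass $\pi_r=e^{-v}v^r/r!$ in each odd order $r$. These masses sum to $(1-e^{-2v})/2$. By Chebyshev's inequality for the Poisson law, those with $r\le k$ sum to at most $0.011$. Hence $\|\bar\sigma_O\|_2^2\ge0.48\,n$.

*Choice of the basis.* For two bases $O$ and $O'$,
$$\big|\mathbb E[\bar\sigma_O\cdot\bar\sigma_{O'}]\big|=\Big|\sum_{i,j}\ \sum_{r>k,\ r\text{ odd}}\pi_r\,(o_i\cdot o'_j)^{r+1}\Big|\le\sum_{i,j}|o_i\cdot o'_j|^{k+2}.$$
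For independent Haar-distributed bases, the $2m$th moment of $o_i\cdot o'_j$ is at most $(2m/n)^m$. Let $\mathcal K$ be the Haar average of the operator $\bar\sigma_O\otimes\bar\sigma_O$ on $L_2$. Its squared Hilbert–Schmidt norm is the mean square of the inner product above, so
$$\|\mathcal K\|_{HS}\le n^2\Big(\frac{2k+4}n\Big)^{(k+2)/2}.$$
Let $\Pi$ be the orthogonal projection onto the space of components of order greater than $k$ of elements of $\mathcal P$. Then
$$\operatorname{tr}(\Pi\mathcal K)\le\sqrt{\dim\mathcal P}\,\|\mathcal K\|_{HS}\le0.08\,n.$$
We may therefore fix $O$ such that $\eta=(I-\Pi)\bar\sigma_O$ has $\|\eta\|_2^2\ge0.4\,n$. The vector $\eta$ is orthogonal to $\mathcal P$ and to the first chaos, and $\mathbb E[\eta\cdot\sigma_O]=\|\eta\|_2^2$.

*The gap.* Let $e=-\eta/(4\omega)$ and $\lambda\in\mathcal P$. In (6), bound the supremum defining $\phi(\lambda)$ from below by its value at $T+e$. Orthogonality gives
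$$\mathbb E[\lambda\cdot e]=0,\qquad\mathbb E[q(T+e)-q(T)]=\mathbb Eq(e)\le\|e\|_2^2.$$
Taylor's formula gives $w(T+e)\ge w(T)-\sigma_O\cdot e/\omega-|e|^2/2$. Thus
$$\mathcal U(\lambda)\ge\log I_0+\mathbb Ew(T)+\Big(\frac14-\frac3{32}\Big)\frac{\|\eta\|_2^2}{\omega^2}\ge\log I_0+\mathbb Ew(T)+\frac n{16\omega^2}.$$
On the other hand, the $o_i\cdot T$ are independent, and $e^x\le1+x+x^2$ for $|x|\le1$. So
$$\log I^*=\log I_0+\log\mathbb Ee^{w(T)}\le\log I_0+\mathbb Ew(T)+n/\omega^4.$$
The gap is at least $\big(\frac1{16}-\frac1{200}\big)\frac n{200k}\ge\frac n{4000k}$. $\square$

### Proof of Proposition 1

Assume $\mathcal U(\lambda)<\infty$, and apply Lemma 1 to $V_\delta$. In the coordinates $y$, the measure $\hat p$ is the law of $\hat Y=B_1-\int_0^1\ell_s\,ds$. Identity (2) with $u_s=-\ell^*_s$ gives
$$\|\hat Y-X_1\|_2^2\le\int_0^1\mathbb E|\ell_s-\ell_s^*|^2ds\le2\big(F_{V_\delta}(\ell)-\log Z(V_\delta)\big).$$
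Since $V_\delta\le V$, Talagrand's inequality gives
$$W_2^2(\mu_V,\mu_{V_\delta})\le2\big(\log Z(V_\delta)-\log Z(V)\big).$$
By the triangle inequality, $W_2^2(\hat p,p^*)\le4\big(F_{V_\delta}(\ell)-\log Z(V)\big)$. Let $\delta\downarrow0$ and use (3). $\square$

### Proof of Theorem 4

Here $I/\kappa\preceq\Gamma\preceq I$. Apply Lemmas 1 and 3 to $V_\delta$, with $\delta$ small, and put $\lambda^*=\Gamma^{-1/2}\ell^*$. Since $V^*(\ell^*)<\infty$, we have $\lambda^*\le0$.

*A substitute for Lemma 2.* The orthant is invariant under dilations, so $\mathbb E_{p^*}[t^T(At-b)]=n$. Hence $\mathbb E_{p^*}|t|^2\le2n+|b|^2\le3\kappa n$. From $\mathbb E\ell^*=-\mathbb EX_1$ we get $\mathbb E\lambda^*\to b-A\,\mathbb E_{p^*}t$ as $\delta\downarrow0$. For small $\delta$, it follows that
$$|\mathbb E\lambda^*|\le3\kappa^2\sqrt n,\qquad\sum_i\|\lambda_i^*\|_1\le3\kappa^2n.$$
The second bound uses $\lambda^*\le0$.

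Let $\zeta$ and $\beta$ be the increments of $\lambda^*_s$ and $\Gamma^{1/2}B_s$ over $[1-2a,1-a]$. Their coordinates satisfy
$$\|\zeta_i\|_1\le2\|\lambda^*_i\|_1,\qquad\|\zeta_i\|_2^2\le\kappa/a,\qquad\|\beta_i\|_4\le3^{1/4}\sqrt a.$$
Hölder's inequality gives
$$\theta(2a)-\theta(a)=\sum_i\mathbb E[\zeta_i\beta_i]\le\sum_i\|\zeta_i\|_1^{1/2}\|\zeta_i\|_2^{1/2}\|\beta_i\|_4\le4\kappa^2na^{1/4}.$$
Therefore $\theta(h)\le22\kappa^2nh^{1/4}$. By Lemma 3 and (3), there is a grid depending only on $\kappa$ and $\varepsilon$, with $N,1/h\le(2\kappa/\varepsilon)^C$, for which $\lambda'=\mathbb E[\lambda^*\mid G]\le0$ satisfies
$$\mathcal U(\lambda')\le\log I^*+\varepsilon n/2,\qquad\|\lambda'\|_2\le K\sqrt n,\qquad K=3\kappa^2+\sqrt{\kappa/h}.$$

*The pivot is Lipschitz.* This step follows the idea of Mikulincer and Shenfeld (2024). Write $B$ as the piecewise linear path determined by $G$, plus an independent remainder. Changing $G$ by a vector $g$ adds a path of length at most $|g|$ to $B$. Since $\nabla U_s$ is monotone, this moves $X_{1-h}$ by at most $|g|$. As $\nabla U_{1-h}$ is $1/h$-Lipschitz, each $\lambda_i'$ is a $\sqrt\kappa/h$-Lipschitz function of $G$.

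*Approximation by squares.* Let $0<\eta\le1$ and $g_i=\sqrt{\eta-\lambda'_i}$. This function is $\sqrt\kappa/(2h\sqrt\eta)$-Lipschitz. Lemma 4 provides a polynomial $p_i$ of degree at most $(2\kappa/(h\eta))^C$ with $\|p_i-g_i\|_4\le\eta$. Put $\lambda_i=-p_i^2$ and $e=\lambda-\lambda'$. Since $\|g_i\|_4\le1+\|\lambda_i'\|_2$,
$$\|e_i\|_2\le\eta+\eta\,(2\|g_i\|_4+\eta)\le\eta\,(4+2\|\lambda_i'\|_2).$$
Hence $\|e\|_2\le\eta(4+2K)\sqrt n$.

Both $\lambda$ and $\lambda'$ are nonpositive, so $\phi$ vanishes at both. The remaining terms of (1) give
$$\mathcal U(\lambda)-\mathcal U(\lambda')\le\|e\|_2\big(\|\lambda'\|_2+|b|+\sqrt n+\|e\|_2\big).$$
This is at most $\varepsilon n/2$ when $\eta=(\varepsilon/(2\kappa))^{C'}$ with $C'$ large enough. The pivot $\lambda$ is feasible for the program and has degree at most $(2\kappa/\varepsilon)^{C''}$. The lower bound on the value of the program is Theorem 1. $\square$
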